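\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\LL}{\mathbb L}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Kc}{\mathcal K}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Mc}{\mathcal M}
\newcommand{\Pc}{\mathcal P}
\newcommand{\Wc}{\mathcal W}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\be}{b^{\mathtt E}}
\newcommand{\bi}{b^{\mathtt I}}
\newcommand{\Li}{L^{\mathtt I}}
\newcommand{\err}{\mathsf e}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{assum}{Assumption}[section]
\newtheorem{re}{Remark}[section]
\numberwithin{equation}{section}

\title{Optimal empirical approximation for mean-field Langevin dynamics
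beyond weak interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast the empirical measures of mean-field and self-interacting
Langevin dynamics on $\R^{2d}$ approach the invariant measure in the
$1$-Wasserstein distance. Under the hypotheses of Cao and Du, the $L^p$ norm of
the error has exact order $\psi_d(t)+\sqrt{p/t}$, uniformly in $p$, where
$\psi_d(t)$ is $t^{-1/2}$, $t^{-1/2}\log t$ and $t^{-1/(2d-2)}$ for $d=1$, $d=2$
and $d\ge3$. For the self-interacting dynamics we replace weak interaction by a
necessary and sufficient condition: this estimate holds exactly when a
deterministic flow of measures is exponentially stable at a rate above $1/2$.
At any positive rate of stability we identify the exact exponent of the mean error.
\end{abstract}

\section{Introduction}
This paper studies how well one trajectory approximates an invariant measure
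$\mu^*$ of the Langevin dynamics
\begin{equation}\label{mf}
\dd X_t=V_t\dd t,\qquad
\dd V_t=\big(b_{\Lc(X_t,V_t)}(X_t)-\gamma V_t\big)\dd t+\sqrt{2\gamma}\dd B_t .
\end{equation}
Here $B$ is a Brownian motion in $\R^d$, $\gamma>0$, and $\Lc$ stands for the law.
A probability measure $\nu$ on $\R^{2d}$ with position marginal $\nu_X$ generates
the force
\[
b_\nu(x):=\be(x)+\int_{\R^d}\bi(x,y)\,\nu_X(\mathrm dy).
\]
Replacing the law by the empirical measure
$\Ec_t(Z,W):=\frac1t\int_0^t\delta_{(Z_s,W_s)}\dd s$ gives the self-interacting
dynamics, which requires only one particle:
\begin{equation}\label{si}
\dd Z_t=W_t\dd t,\qquad
\dd W_t=\big(b_{\Ec_t(Z,W)}(Z_t)-\gamma W_t\big)\dd t+\sqrt{2\gamma}\dd B_t .
\end{equation}

Cao and Du \cite{CD} proved that the empirical measures of both equations satisfy
$\E[\Wc_1(\Ec_t,\mu^*)]\le Ct^{-\varepsilon}$ for
$\varepsilon<\min\{\frac14,\frac1{2d}\}$, with a further restriction on
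$\varepsilon$ in the case of \eqref{si}. Following Schuh \cite{Schuh}, they assume
large friction and very weak interaction, and their simulations indicate that the
latter can be relaxed. For first-order equations the scheme was analysed under
monotonicity in \cite{DJL,CP}, and with modified weights under convexity in
\cite{DRSW}. Upper bounds covering degenerate Markov processes are given in
\cite{Wang,SWWZ,PP}. On $\R^{2d}$, the mixing criterion of Pag\`es and Panloup
\cite{PP} yields all exponents below $\frac1{2d}$, the exponent of independent
samples. For reversible elliptic diffusions on compact $n$-manifolds, the quadratic
Wasserstein error has exponent $1/\max\{2,n-2\}$, with a factor $\sqrt{\log t}$
when $n=4$ \cite{WZ,TWZ}.

We improve the theorems of \cite{CD} in three ways. First, under their hypotheses
on the coefficients, we find the exact order of every moment of the error, with
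constants independent of the moment. For $d=2$ the correction is $\log t$, which is
larger than in the elliptic case. Second, we characterize the interactions for which
\eqref{si} obeys this estimate. The criterion is exponential stability, at a rate
above $1/2$, of the flow of measures introduced by Bena\"im, Ledoux and Raimond
\cite{BLR}. It needs no symmetry or differentiability of the forces, and it holds
for some arbitrarily strong interactions at every friction. Third, we find the exact
exponent of the mean error when the flow is stable at any positive rate.

The value $1/2$ is familiar from stochastic approximation. It appears in sufficient
conditions for the central limit theorem for self-interacting diffusions on compact
manifolds \cite{BR4}, and for concentration of Robbins--Monro algorithms \cite{FM}.
Large deviations of self-interacting processes on finite sets are studied in
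\cite{BWZ,BC}. In our problem the state $\Ec_t$ is infinite-dimensional and the
noise is degenerate, so $\Ec_t$ cannot be steered along a prescribed path. We obtain
necessity from the fact that noise and interaction both act on the velocity.

We compare \eqref{mf} and \eqref{si} with the Markovian equation
\begin{equation}\label{mk}
\dd Y_t=U_t\dd t,\qquad
\dd U_t=\big(b_{\sigma_t}(Y_t)-\gamma U_t\big)\dd t+\sqrt{2\gamma}\dd B_t ,
\end{equation}
where the \emph{environment} $\sigma$ is a continuous path of measures. The choice
in \cite{CD} is $\sigma\equiv\mu^*$. We let $\sigma$ follow the flow, as in the
pseudotrajectory method of \cite{BLR}. The coupling is that of \cite{EGZ,Schuh}, and
tail bounds come from Marton's argument \cite{Marton} on path space \cite{DGW}. Our
estimates for \eqref{mk} adapt the negative Sobolev norm approach to the matching
problem \cite{AKT,AST,BL}.

Section~\ref{results} contains the statements and Section~\ref{proofs} their proofs.
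The estimates for \eqref{mk} are established in Section~\ref{markov}.
Section~\ref{examples} verifies the stability condition and revisits the numerical
example of \cite{CD}.

We use the following notation. Points of $\R^{2d}$ are written $z=(x,v)$, and
$|\phi|_1$ is the Lipschitz constant of $\phi$. The set $\Pc_1$ consists of the
probability measures on $\R^{2d}$ with finite first moment. For a signed measure
$\xi$ of mass zero, $\|\xi\|:=\sup\{\xi(\phi):|\phi|_1\le1\}$, so that
$\Wc_1(\nu,\nu')=\|\nu-\nu'\|$. A solution of any of the three equations is denoted
by $\zeta$, its empirical measure by $\Ec_t$, and its error by
$\err_t:=\Wc_1(\Ec_t,\mu^*)$. Initial values are integrable and independent of $B$.
Positive constants $c,C$ may change between lines and never depend on $t$ or $p$
unless indicated.

\section{Main results}\label{results}
Put $\mathbf b_\nu(x,v):=(v,b_\nu(x)-\gamma v)$. Our standing assumption is
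dissipativity at large distances for each frozen measure.

\begin{assum}\label{ass}
\emph{(i)} $\be$ and $\bi$ are Lipschitz, and $\Li:=|\bi|_1$.

\emph{(ii)} There are an inner product $\langle\cdot,\cdot\rangle_l$ on $\R^{2d}$,
with norm $r_l$, and constants $\kappa_0>0$, $M_0\ge0$ such that
\[
\langle z-z',\mathbf b_\nu(z)-\mathbf b_\nu(z')\rangle_l
\le-\kappa_0\,r_l(z-z')^2+M_0,\qquad z,z'\in\R^{2d},\ \nu\in\Pc_1 .
\]
\end{assum}

As shown in Section~\ref{prelim}, equation \eqref{mk} with $\sigma\equiv\nu$ then has
a unique invariant measure $\Pi\nu\in\Pc_1$, and $\Pi$ is Lipschitz. Its fixed points
are the invariant measures of \eqref{mf} in $\Pc_1$. In the three theorems below,
$\mu^*$ is any such fixed point. Picard iteration defines the flow
\begin{equation}\label{flow}
\Phi_s\nu=e^{-s}\nu+\int_0^se^{r-s}\,\Pi\Phi_r\nu\dd r,\qquad s\ge0,
\end{equation}
of the equation $\dot\nu=\Pi\nu-\nu$. For $\beta>0$ we consider the condition that,
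for some $A<\infty$,
\begin{equation}\tag{$S_\beta$}
\Wc_1(\Phi_s\nu,\mu^*)\le Ae^{-\beta s}\,\Wc_1(\nu,\mu^*),
\qquad s\ge0,\ \nu\in\Pc_1 .
\end{equation}

Let $\varepsilon_d:=1/\max\{2,2d-2\}$. Set $\psi_d=1$ on $[0,1]$ and, for $t\ge1$,
\[
\psi_d(t):=t^{-\varepsilon_d}\quad(d\ne2),\qquad \psi_2(t):=t^{-1/2}\log(et).
\]
We say that a solution has \emph{optimal order} if for every $M\ge1$ there are
$c,C,t_0>0$ such that
\begin{equation}\label{opt}
c\Big(\psi_d(t)+\sqrt{p/t}\Big)\le\big\|\Wc_1(\Ec_t,\mu^*)\big\|_{L^p}
\le C\Big(\psi_d(t)+\sqrt{p/t}\Big)
\end{equation}
for all $t\ge t_0$ and all $p\ge1$ with $\|\zeta_0\|_{L^p}\le M\sqrt p$. This covers
$p=1$ for every initial value, and all $p$ at once for a sub-Gaussian one.

\begin{theo}\label{T1}
Suppose Assumption~\ref{ass} holds. Every solution of \eqref{mf} satisfying
$\Wc_1(\Lc(X_t,V_t),\mu^*)=O(\psi_d(t))$ has optimal order.
\end{theo}

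For the self-interacting dynamics we have a characterization.

\begin{theo}\label{T2}
Under Assumption~\ref{ass} the following are equivalent.
\begin{itemize}
\item[(a)] $(S_\beta)$ holds for some $\beta>1/2$.
\item[(b)] Every solution of \eqref{si} has optimal order.
\item[(c)] For some deterministic initial value and some $c>0$, the solution of
\eqref{si} satisfies
\[
\limsup_{t\to\infty}\frac1t\log\PP\big(\Wc_1(\Ec_t,\mu^*)\ge r\big)\le-cr^2
\quad\text{for all }r>0 .
\]
\end{itemize}
In that case there are $c,C>0$ such that, for every initial point $z$, all $t\ge1$
and all $r\ge0$,
\begin{equation}\label{tail}
\PP\big(\Wc_1(\Ec_t,\mu^*)>C\psi_d(t)+C|z|t^{-1/2}+r\big)\le e^{-ctr^2}.
\end{equation}
\end{theo}

For slower flows, the mean error is governed by the linearization of $\Pi$. Let $\LL$
be the Banach space of complex Lipschitz functions on $\R^{2d}$ with $\mu^*(\phi)=0$,
normed by $|\phi|_1$. Let $P_t$ be the semigroup of \eqref{mk} with
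$\sigma\equiv\mu^*$, and put
\[
\Gc\phi:=\int_0^\infty P_t\phi\dd t,\qquad
\Kc\phi(z'):=\int\nabla_v\Gc\phi(x,v)\cdot
\big(b_{\delta_{z'}}-b_{\mu^*}\big)(x)\,\mu^*(\mathrm dx\,\mathrm dv).
\]
The operator $\Kc$ is compact on $\LL$ (Lemma~\ref{linear}). Define
$\lambda:=1-\max\{\operatorname{Re}\theta:\theta\in\operatorname{spec}\Kc\}$.

\begin{theo}\label{T3}
Suppose Assumption~\ref{ass} holds, together with $(S_\beta)$ for some $\beta>0$.
Then $\lambda>0$, and every solution of \eqref{si} whose initial value has moments of
all orders satisfies
\[
\E[\Wc_1(\Ec_t,\mu^*)]=t^{-\min\{\varepsilon_d,\lambda\}+o(1)},\qquad t\to\infty .
\]
For large $t$, the left side lies between two positive multiples of $\psi_d(t)$ if
$\lambda>\varepsilon_d$, and it is at least $ct^{-\lambda}$ if
$\lambda<\varepsilon_d$.
\end{theo}

The next proposition shows that these results contain those of \cite{CD} and reach
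strong interactions.

\begin{prop}\label{P}
In each of the following cases, \eqref{mf} has a unique invariant measure
$\mu^*\in\Pc_1$, and $(S_\beta)$ holds for some $\beta>1/2$.

\emph{(i)} The coefficients satisfy the hypotheses of
\cite[Theorems 2.1 and 2.2]{CD}, recalled in Section~\ref{weak}. In this case
Assumption~\ref{ass} holds and $\Lc(X_t,V_t)\to\mu^*$ exponentially fast in $\Wc_1$.
Hence all solutions of \eqref{mf} and \eqref{si} have optimal order.

\emph{(ii)} Assumption~\ref{ass} holds, $\be=-\nabla\Psi^{\mathtt E}$ with
$\Psi^{\mathtt E}(x)\ge c|x|^2-C$, and $\bi=-\nabla_x\Psi^{\mathtt I}$ for a
symmetric positive semidefinite kernel $\Psi^{\mathtt I}\in C^1(\R^d\times\R^d)$.
\end{prop}

\begin{re}
Let $K$ be symmetric positive definite. Assumption~\ref{ass}(ii) holds for every
$\gamma>0$ if $\be(x)+Kx$ is bounded and $\bi(x,y)$ is a bounded function plus a
function of $y$. Indeed, the linear map $(x,v)\mapsto(v,-Kx-\gamma v)$ is stable, so
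it is strictly dissipative for some inner product. For instance, case (ii) includes
$\Psi^{\mathtt E}(x)=|x|^2$ and $\Psi^{\mathtt I}(x,y)=Je^{-|x-y|^2}$ for all
$J,\gamma>0$.
\end{re}

\section{Proofs of Theorems \ref{T1}, \ref{T2} and \ref{T3}}\label{proofs}
\subsection{Preliminaries}\label{prelim}
Assumption~\ref{ass} is in force in this section and the next. An environment is
\emph{bounded by $D$} if the first moments of all $\sigma_t$ are at most $D$. The
following estimates are proved in Section~\ref{markov}.

\begin{theo}\label{TM}
\emph{(i)} Let $\sigma$ be deterministic, bounded by $D$, and $\ell$-Lipschitz on
$[0,T]$. Every solution of \eqref{mk} satisfies
\[
\E\Big\|\int_0^T(\delta_{\zeta_t}-\Pi\sigma_t)\dd t\Big\|
\le C(1+\E|\zeta_0|+D+\ell T)+T\min\{C,C_D\psi_d(T)\},
\]
where $C$ depends only on the coefficients and $C_D$ is nondecreasing in $D$.

\emph{(ii)} If $\sigma\equiv\mu^*$ and $\Lc(\zeta_0)=\mu^*$, the left side is at least
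$cT\psi_d(T)$ for large $T$.
\end{theo}

A solution is \emph{forced by $u$} if a term $u_t\dd t$, with $u$ progressively
measurable, is added to the velocity equation. We write
$[u]^2:=\E\int_0^\infty|u_t|^2\dd t$ and $\E_t:=\E[\,\cdot\mid\Fc_t]$. Changing the
environment amounts to a forcing, whose size is controlled by
\[
\sup_x|b_\nu(x)-b_{\nu'}(x)|\le\Li\,\Wc_1(\nu_X,\nu_X')\le\Li\|\nu-\nu'\|.
\]

\begin{lemma}\label{coupling}
Let $\sigma$ and $\zeta_0'$ be $\Fc_0$-measurable, let $\zeta$ solve \eqref{mk} forced
by $u$, and let $\delta>0$. On an extended filtered space there is an unforced solution
$\zeta'$ of \eqref{mk}, starting at $\zeta_0'$ and driven by another Brownian motion,
such that
\[
\E_0|\zeta_t-\zeta_t'|\le Ce^{-ct}|\zeta_0-\zeta_0'|
+C\int_0^te^{-c(t-s)}\,\E_0|u_s|\dd s+C\delta .
\]
The constants depend only on the coefficients.
\end{lemma}

\begin{proof}
We use the construction of \cite{EGZ,Schuh}, leaving its parameters free for later use.
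Write $(F,G)=\zeta-\zeta'$, $H=F+\gamma^{-1}G$ and $e=H/|H|$, with $e$ a fixed unit
vector when $H=0$. Take Lipschitz functions $\chi,\hat\chi\ge0$ of $H$ with
$\chi^2+\hat\chi^2=1$, $\chi=0$ for $|H|\le\delta/2$, and $\chi=1$ for
$|H|\ge\delta$. With an independent Brownian motion $\hat B$, drive $\zeta'$ by
\[
\dd B'=\dd B-2\chi e\dd\tilde B,\qquad
\dd\tilde B=\langle e,\chi\dd B+\hat\chi\dd\hat B\rangle .
\]
The equation for $\zeta'$ has Lipschitz coefficients, and $B'$ and $\tilde B$ are
Brownian motions by L\'evy's theorem. Let $\Delta_t$ be the difference of the two
forces, including $u_t$. Then
$\dd G=(\Delta-\gamma G)\dd t+2\sqrt{2\gamma}\,\chi e\dd\tilde B$. The noise is
parallel to $H$ and vanishes near $H=0$, so
\[
\dd|F|\le\gamma(|H|-|F|)\dd t,\qquad
\dd|H|\le\gamma^{-1}|\Delta|\dd t+2\sqrt{2/\gamma}\,\chi\dd\tilde B .
\]

Given $L,\tilde R>0$ and $q>L/4$, set $\alpha=2L\gamma^{-2}$ and
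$r_s(x,v)=\alpha|x|+|x+\gamma^{-1}v|$. Choose $\epsilon_0>0$ with
$2\epsilon_0r_l\le r_s$, and define
\begin{equation}\label{R1}
D_0=\sup\{r_s-\epsilon_0r_l:\ r_l^2\le\tilde R\},\qquad
R_1=\sup\{r_s:\ r_s-\epsilon_0r_l\le D_0\}\le2D_0 .
\end{equation}
Let $f(r)=\int_0^re^{-q(s\wedge R_1)^2}\dd s$ and
$\rho=f(r_s\wedge(D_0+\epsilon_0r_l))$, evaluated at $(F,G)$. Then $\rho$ is
comparable to $|(F,G)|$. Put $n_l=\sup_{|v|=1}r_l(0,v)$.

Apply the It\^o--Tanaka formula. The local time from the minimum has a negative sign.
Moreover $f$ is concave, $f''(r)=-2qrf'(r)$ on $[0,R_1]$, and
$\chi^2r_s\ge|H|-\delta$. Hence $\dd\rho\le f'\,\Gamma\dd t$ up to a martingale
increment, where $f'\in[e^{-qR_1^2},1]$ and
\begin{equation}\label{Gamma}
\Gamma=\begin{cases}
\gamma^{-1}\big(|\Delta|-2L|F|-(8q-2L)|H|+8q\delta\big),
&r_s\le D_0+\epsilon_0r_l,\\[2pt]
\epsilon_0r_l^{-1}\big(\langle(F,G),(G,\Delta-\gamma G)\rangle_l+4\gamma n_l^2\big),
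&\text{otherwise}.
\end{cases}
\end{equation}
In the second case $r_l^2>\tilde R$.

Now take $L\ge\sup_\nu|b_\nu|_1$, $q=L/2$ and
$\tilde R=2(M_0+4\gamma n_l^2)/\kappa_0$. In the first case
$|\Delta|\le L|F|+|u|$. In the second,
$\Gamma\le\epsilon_0(-\kappa_0r_l/2+n_l|u|)$. In both,
$f'\Gamma\le-c\rho+C|u|+C\delta$, and the lemma follows by integration.
\end{proof}

The conditional law of $\zeta'$ given $\Fc_0$ does not depend on $\delta$. We shall
therefore let $\delta\to0$ in applications without further mention.

\begin{lemma}\label{entropy}
Consider \eqref{si}, or \eqref{mk} with a deterministic environment.

\emph{(i)} Let $Q$ be the law of a solution forced by $u$, and $P$ that of the unforced
solution with the same initial law. Then
$\operatorname{Ent}(Q|P)\le[u]^2/(4\gamma)$. In particular,
$\log P(E)\ge-([u]^2/(4\gamma)+\log2)/Q(E)$ whenever $Q(E)>0$.

\emph{(ii)} Fix a deterministic initial value and a functional $\Xi\ge0$ of the path on
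$[0,T]$. Suppose $\E\Xi\le a_0+a_1[u]$ for every forced solution. Then the unforced
solution satisfies $\PP(\Xi>a_0+r)\le e^{-r^2/(4\gamma a_1^2)}$ for $r\ge0$, and
$\|\Xi\|_{L^p}\le a_0+Ca_1\sqrt p$.
\end{lemma}

\begin{proof}
We use F\"ollmer's entropy formula (see \cite{Lehec}). The law of
$B+\int_0^\cdot h_s\dd s$ has entropy at most $\frac12\E\int|h_s|^2\dd s$ relative to
Wiener measure, and every law of finite entropy has such a representation with
equality. The drifts are Lipschitz in the uniform norm of the path, so a solution is a
measurable function of its initial value and its noise. Taking $h=u/\sqrt{2\gamma}$
gives (i). For (ii), represent Wiener measure conditioned on $E=\{\Xi>a_0+r\}$. This
gives a forced solution with $\Xi>a_0+r$ a.s.\ and $[u]^2=-4\gamma\log\PP(E)$.
Hence $r\le a_1[u]$, which is the tail bound.
\end{proof}

We record four properties of the transition kernels $P^\sigma_{s,t}$ of \eqref{mk}.

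\smallskip\noindent\textbf{(P1)} Lemma~\ref{coupling} gives
$|P^\sigma_{s,t}\phi|_1\le Ce^{-c(t-s)}|\phi|_1$. Thus $\Pi$ is well defined by the
contraction principle, and the same lemma yields
$\|\Pi\nu-\Pi\nu'\|\le C\sup|b_\nu-b_{\nu'}|\le C\|\nu-\nu'\|$.

\smallskip\noindent\textbf{(P2)} If $\sigma$ is bounded by $D$ and $p\ge2$, It\^o's
formula for $r_l^p$ gives $\sup_t\E|\zeta_t|^p\le C_{p,D}(1+\E|\zeta_0|^p)$. So
$\Pi\nu$ has all moments. Similarly, two independent solutions from the same point
satisfy $\E|\zeta_t-\zeta_t'|^2\le C$, with $C$ independent of $\sigma$.

\smallskip\noindent\textbf{(P3)} We have
\[
\|P^\sigma_{s,s+1}(z,\cdot)-P^{\sigma'}_{s,s+1}(z',\cdot)\|_{\rm TV}
\le C\big(|z-z'|+\sup_t\|\sigma_t-\sigma'_t\|\big).
\]
Indeed, as in \cite{GW}, add $(\varphi,\dot\varphi)$ to the first solution, where
$\varphi$ is the cubic for which this pair equals $z'-z$ at time $s$ and $0$ at time
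$s+1$. The result starts at $z'$ and solves \eqref{mk} in the environment $\sigma'$,
with a forcing bounded by the right side. Now apply Lemma~\ref{entropy}(i) and
Pinsker's inequality. With (P1) it follows that
$\|\Pi\nu-\Pi\nu'\|_{\rm TV}\le C\|\nu-\nu'\|$.

\smallskip\noindent\textbf{(P4)} Let $\sigma$ be bounded by $D$ and $0<h\le2$. By
Delarue and Menozzi \cite[Theorem 1.1]{DM}, $P^\sigma_{s,s+h}(z,\cdot)$ has a density
whose value at $(x',v')$ lies between $C^{-1}h^{-2d}e^{-CI}$ and $Ch^{-2d}e^{-I/C}$.
Here $I=h^{-3}|x'-\bar x|^2+h^{-1}|v'-\bar v|^2$, the point $(\bar x,\bar v)$ is the
noiseless solution at time $s+h$, and $C$ is uniform in $s$, $z$ and $\sigma$. So the
velocity has density at most $Ch^{-d/2}$, and the full density is bounded for $h=1$.
Each $\Pi\nu$ therefore has a bounded density, which is bounded below on compact sets.

\smallskip
The next lemma transfers lower bounds to forced solutions.

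\begin{lemma}\label{lower}
Let $\zeta$ solve \eqref{mk} with $\sigma\equiv\mu^*$, forced by $u$. There is $S_0$,
depending only on the coefficients and $\mu^*$, such that for $S_0\le S\le t$ and
$p\ge1$,
\begin{equation}\label{window}
t\|\err_t\|_{L^p}\ge c\big(S\psi_d(S)+\sqrt{pS}\big)
-C\Big(1+\sup_{s\le t}\|\zeta_s\|_{L^p}+\int_{t-S}^t\|u_s\|_{L^p}\dd s\Big).
\end{equation}
Consequently, the lower bound in \eqref{opt} holds if
$\sup_s\|\zeta_s\|_{L^p}\le C\sqrt p$ and
$\|u_s\|_{L^p}\le C(\psi_d(s)+\sqrt{p/s})$ for $s\ge1$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{coupling} from time $t-S$, with an independent initial value of law
$\mu^*$. Then $\Mc=\int_{t-S}^t(\delta_{\zeta'_s}-\mu^*)\dd s$ is centred and
independent of the past of $\zeta$ at time $t-S$, and
\[
t(\Ec_t-\mu^*)=(t-S)(\Ec_{t-S}-\mu^*)+\Mc
+\int_{t-S}^t(\delta_{\zeta_s}-\delta_{\zeta'_s})\dd s .
\]
For deterministic $\xi$, Jensen's inequality gives $\|\xi\|\le\E\|\xi+\Mc\|$, and so
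$\E\|\Mc\|\le2\E\|\xi+\Mc\|$. Theorem~\ref{TM}(ii) now gives \eqref{window} without
the term $\sqrt{pS}$.

Next let $\phi(x,v)=b_{\mu^*}(x)-\gamma v$, a Lipschitz map. By the velocity equation,
\[
t(\Ec_t-\mu^*)(\phi)=\Xi-\sqrt{2\gamma}(B_t-B_{t-S})+U_t-\int_{t-S}^tu_s\dd s
\]
with $\Xi$ measurable for $\Fc_{t-S}$. By independence and symmetry, the first two
terms together have $L^p$ norm at least
$\sqrt{2\gamma}\|B_S\|_{L^p}\ge c\sqrt{pS}$. Averaging the two lower bounds proves
\eqref{window}.

For the last claim take $S=\eta t$ with $\eta\le1/2$. For large $t$ the positive term is
at least $c\eta^{1-\varepsilon_d}(t\psi_d(t)+\sqrt{pt})$, while the negative one is at
most $C\sqrt p+C\eta(t\psi_d(t)+\sqrt{pt})$. Choose $\eta$ small and then $t$ large.
\end{proof}

\subsection{Convergence of mean-field dynamics}
We prove Theorem~\ref{T1}. Given $\zeta_0=z$, the process solves \eqref{mk} in the
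deterministic environment $\sigma_t=\Lc(X_t,V_t)$. Keep this environment fixed and add
a forcing $u$. The result solves \eqref{mk} in the environment $\mu^*$ with a forcing
of size at most $|u_t|+C\psi_d(t)$. Since $\int_0^t\psi_d\le Ct\psi_d(t)$,
Lemma~\ref{coupling}, Theorem~\ref{TM}(i) and (P2) give
\[
\E\err_t\le C\psi_d(t)+C(|z|+[u])t^{-1/2}\quad(t\ge1),\qquad
\sup_t\E|\zeta_t|\le C(1+|z|+[u]).
\]
Apply Lemma~\ref{entropy}(ii) and integrate over $z$. This proves the upper bound in
\eqref{opt}, and also $\|\zeta_t\|_{L^p}\le C\sqrt p$. Lemma~\ref{lower} gives the
lower bound.\qed

\subsection{Convergence of self-interacting dynamics}
We first show that $\Ec_t$ follows the flow in logarithmic time.

\begin{lemma}\label{track}
Let $\zeta$ solve \eqref{si} forced by $u$, with $[u]<\infty$. For $N,D,t\ge1$,
\[
\E_t\|\Ec_{Nt}-\Phi_{\log N}\Ec_t\|\le C_{N,D}\psi_d(t)+C_N\mathbf 1_{\{\err_t>D\}}
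+\frac{C_N}t\Big(\err_t+|\zeta_t|+\int_t^{Nt}\E_t|u_s|\dd s\Big).
\]
\end{lemma}

\begin{proof}
For $s\in[t,Nt]$ put $\sigma_s=\Phi_{\log(s/t)}\Ec_t$. Then
$s\sigma_s=t\Ec_t+\int_t^s\Pi\sigma_r\dd r$. This environment is $\Fc_t$-measurable.
As $\Pi$ is Lipschitz and fixes $\mu^*$, it is bounded by $C_N(1+\err_t)$ and has
Lipschitz constant at most $C_N\err_t/t$.

The process $\zeta$ solves \eqref{mk} in this environment with a forcing of size at most
$|u_s|+\Li\|\Ec_s-\sigma_s\|$. Let $\zeta'$ be given by Lemma~\ref{coupling}, with
$\zeta'_t=0$. We have
\[
s(\Ec_s-\sigma_s)=\int_t^s(\delta_{\zeta_r}-\delta_{\zeta'_r})\dd r
+\int_t^s(\delta_{\zeta'_r}-\Pi\sigma_r)\dd r .
\]
Estimate the first integral by Lemma~\ref{coupling} and the second by
Theorem~\ref{TM}(i), both conditionally on $\Fc_t$. For
$y(s)=s\,\E_t\|\Ec_s-\sigma_s\|$ we get
\[
y(s)\le C|\zeta_t|+C\int_t^s\Big(\frac{y(r)}r+\E_t|u_r|\Big)\dd r
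+C_N\big(1+\err_t+t\mathbf 1_{\{\err_t>D\}}\big)+C_{N,D}\,t\psi_d(t).
\]
Gronwall's inequality costs a factor $N^C$ and completes the proof.
\end{proof}

\begin{lemma}\label{iterate}
Let $\zeta$ be as in Lemma~\ref{track}, and put $m(t)=\E\err_t$ and
$M=1+\E|\zeta_0|+[u]$. Suppose that
\begin{equation}\label{step}
\E\|\Phi_{\log N}\Ec_t-\mu^*\|\le AN^{-\beta}m(t)+C_N\psi_d(t),\qquad N,t\ge1 .
\end{equation}
If $0<\varepsilon\le1/2$ and $\varepsilon<\beta$, then for all $t>0$
\[
m(t)\le C\omega(t),\qquad \E|\zeta_t|\le CM,\qquad\text{where}\quad
\omega(t):=\psi_d(t)+M(1\vee t)^{-\varepsilon}.
\]
The constant $C$ depends on $\zeta_0$ and $u$ only through the constants in
\eqref{step}.
\end{lemma}

\begin{proof}
There is $C_1=C_1(d,\varepsilon)$ such that
$\omega(t)\le C_1N^\varepsilon\omega(Nt)$ for $N,t\ge1$. Indeed,
$t^\varepsilon\psi_d(t)$ is nondecreasing if $\varepsilon\ge\varepsilon_d$ and bounded
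otherwise. In particular $\omega(s)\le C_1(1+t-s)\omega(t)$ for $s\le t$.

By linear growth of the drift, $\E\sup_{t\le T}|\zeta_t|\le C_TM$. So
$\Sigma=\sup_{t\le T}m(t)/\omega(t)$ is finite. Lemma~\ref{coupling} in the environment
$\mu^*$ gives, for $t\le T$,
\begin{equation}\label{state}
\E|\zeta_t|\le CM+C\int_0^te^{-c(t-s)}m(s)\dd s\le CM+C\Sigma\omega(t).
\end{equation}
Combine this with \eqref{step} and Lemma~\ref{track}, using
$\PP(\err_t>D)\le m(t)/D$ and $\int_t^{Nt}\E|u_s|\dd s\le\sqrt{Nt}\,[u]$. For
$1\le t\le T/N$ we obtain
\[
\frac{m(Nt)}{\omega(Nt)}\le
C_1N^\varepsilon\Big(AN^{-\beta}+\frac{C_N}D+\frac{C_N}t\Big)\Sigma+C_{N,D}.
\]
Choose $N$, then $D$, then $t_1$, so that the coefficient of $\Sigma$ is at most $1/2$
for $t\ge t_1$. On $(0,Nt_1]$ we have $m\le CM\le C\omega$. Thus
$\Sigma\le\Sigma/2+C$ for every $T$. Together with \eqref{state}, this proves the lemma.
\end{proof}

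Condition $(S_\beta)$ implies \eqref{step} with $C_N=0$ for every forced solution.
Hence Lemma~\ref{entropy}(ii) applies to $\err_t$ and to $|\zeta_t|$, given the initial
value. For an unforced solution, $\varepsilon$ as above and $t\ge1$, it yields
\begin{equation}\label{general}
\|\err_t\|_{L^p}\le C\psi_d(t)+C\big(\sqrt p+\|\zeta_0\|_{L^p}\big)t^{-\varepsilon},
\qquad \sup_s\|\zeta_s\|_{L^p}\le C\big(\sqrt p+\|\zeta_0\|_{L^p}\big).
\end{equation}
Under (a) of Theorem~\ref{T2} we may take $\varepsilon=1/2$. This gives the upper bound
in \eqref{opt}, and the tail estimate of Lemma~\ref{entropy}(ii) gives \eqref{tail}.
The lower bound follows from Lemma~\ref{lower} with $|u_s|\le\Li\err_s$. So (a) implies
(b). Markov's inequality, with $p$ a small multiple of $tr^2$, shows that (b)
implies~(c).

\subsection{Necessity of the stability condition}
We complete the proof of Theorem~\ref{T2} by showing that (c) implies (a).

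\emph{Step 1: a deterministic inequality.} Let $\sigma:[0,T]\to\Pc_1$ be Lipschitz, and
put $\bar\sigma_s=\frac1s\int_0^s\Pi\sigma_r\dd r$. With $c$ from (c), we claim that
\begin{equation}\label{cost}
cT\|\bar\sigma_T-\mu^*\|^2\le
\frac{(\Li)^2}{4\gamma}\int_0^T\|\sigma_s-\bar\sigma_s\|^2\dd s .
\end{equation}
Let $\zeta$ solve \eqref{mk} on $[0,nT]$ in the environment $\sigma_{t/n}$, from the
initial point in (c). It also solves \eqref{si} with a forcing of size
$|u_t|\le\Li\|\sigma_{t/n}-\Ec_t\|$, which we set to zero after time $nT$. By
Theorem~\ref{TM}(i), $\E\|\Ec_{ns}-\bar\sigma_s\|\to0$ for each $s\in(0,T]$ as
$n\to\infty$. By (P2), the fourth moments are bounded uniformly in $n$ and $s$. Therefore
\[
\limsup_{n\to\infty}\frac{[u]^2}n\le(\Li)^2\int_0^T\|\sigma_s-\bar\sigma_s\|^2\dd s .
\]
For $0<r<\|\bar\sigma_T-\mu^*\|$, the forced solution satisfies $\err_{nT}\ge r$ with
probability tending to one. Comparing Lemma~\ref{entropy}(i) with (c) gives
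\eqref{cost}.

\emph{Step 2: a slowed orbit.} Testing \eqref{cost} on an orbit of the flow gives only
$\beta=1/2$. We slow the orbit by a factor $1-\eta$, which costs order $\eta^2$ and
gains order $\eta$. This self-improvement is in the spirit of Datko's theorem for linear
semigroups \cite{Datko}.

Fix $\nu\in\Pc_1$ and $\eta\in(0,1)$. Let $\sigma_s=\nu$ for $s\le1$ and
$\sigma_s=\Phi_{(1-\eta)\log s}\nu$ for $s\ge1$, and put $w(s)=\|\sigma_s-\mu^*\|$.
Differentiating $s\sigma_s$, we find
\[
s(\bar\sigma_s-\sigma_s)=\Pi\nu-\nu+\eta\int_1^s(\Pi\sigma_r-\sigma_r)\dd r,
\qquad s\ge1 .
\]
So $\|\bar\sigma_s-\sigma_s\|$ is at most $Cs^{-1}(w(1)+\eta\int_1^sw)$ for $s\ge1$, and
at most $Cw(1)$ for $s\le1$. By the Hardy and Cauchy--Schwarz inequalities, for $T\ge1$,
\[
\int_0^T\|\bar\sigma_s-\sigma_s\|^2\dd s+T\|\bar\sigma_T-\sigma_T\|^2
\le Cw(1)^2+C\eta^2\int_1^Tw(s)^2\dd s .
\]
With \eqref{cost} this gives $Tw(T)^2\le C_2w(1)^2+C_2\eta^2\int_1^Tw^2$, where
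$C_2\ge1$ is independent of $\nu,\eta,T$. Gronwall's inequality yields
$Tw(T)^2\le C_2w(1)^2\,T^{C_2\eta^2}$. This is $(S_\beta)$ with
\[
\beta=\frac{1-C_2\eta^2}{2(1-\eta)},
\]
which exceeds $1/2$ for $\eta=1/(2C_2)$.\qed

\subsection{The exact exponent}
Let $\Ac_\nu=\mathbf b_\nu\cdot\nabla+\gamma\Delta_v$ and $\Ac=\Ac_{\mu^*}$.

\begin{lemma}\label{linear}
The operator $\Kc$ is compact on $\LL$. For $\nu\in\Pc_1$ and $\phi\in\LL$ with
$|\phi|_1\le1$,
\begin{equation}\label{lin}
|(\Pi\nu)(\phi)-\nu(\Kc\phi)|\le C\|\nu-\mu^*\|^2,\qquad
\big|(\Phi_s\nu)(\phi)-\nu(e^{s(\Kc-I)}\phi)\big|\le C_s\|\nu-\mu^*\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
By (P1), $h=\Gc\phi$ belongs to $\LL$ and $|h|_1\le C|\phi|_1$. Since $\mu^*$ has a
density, $\Kc$ is well defined and bounded. The backward equation for $P_t\phi$ holds in
distributions, as one sees by smoothing $\phi$ and the drift without increasing their
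Lipschitz constants. Integrating in $t$ gives $\Ac h=-\phi$.

Let $h_r$ be a mollification of $h$ at scale $r$. As $h$, $\phi$ and the drift are
Lipschitz, $\Ac h_r=-\phi+O(r)$ uniformly. Let $r\to0$ in the identities
$(\Pi\nu)(\Ac_\nu h_r)=0$ and $\mu^*(\Ac|h_r|^2)=0$, using (P2) and (P4). We get
\[
(\Pi\nu)(\phi)=(\Pi\nu)\big(\nabla_vh\cdot(b_\nu-b_{\mu^*})\big),\qquad
\gamma\mu^*(|\nabla_vh|^2)=\operatorname{Re}\mu^*(\phi\bar h).
\]
Replacing $\Pi\nu$ by $\mu^*$ on the right of the first identity gives $\nu(\Kc\phi)$.
So (P3) proves the first bound in \eqref{lin}. The second follows by Duhamel's formula,
because $\|\Phi_s\nu-\mu^*\|\le e^{Cs}\|\nu-\mu^*\|$.

The other identity shows that $|\Kc\phi|_1^2\le C|\phi|_1\|\phi\|_{L^2(\mu^*)}$. By the
Arzel\`a--Ascoli theorem and dominated convergence, bounded sets of $\LL$ are precompact
in $L^2(\mu^*)$. Hence $\Kc$ is compact.
\end{proof}

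We now prove Theorem~\ref{T3}. Compactness gives $\lambda\le1$. If $\lambda<1$, there is
an eigenfunction $\Kc\phi=\theta\phi$ with $\operatorname{Re}\theta=1-\lambda$ and
$|\phi|_1=1$. In that case fix $z_1$ with $\phi(z_1)\ne0$, and put
$\nu_a=(1-a)\mu^*+a\delta_{z_1}$. Insert $\nu_a$ in \eqref{lin} and $(S_\beta)$, and let
$a\to0$. This gives $e^{-\lambda s}\le Ce^{-\beta s}$. So $\lambda>0$ in all cases.

\emph{Upper bound.} Let $0<\beta'<\lambda$. The spectral radius formula gives
$\|e^{s(\Kc-I)}\|\le A'e^{-\beta's}$. By \eqref{lin},
\[
\E\|\Phi_{\log N}\Ec_t-\mu^*\|\le A'N^{-\beta'}\E\err_t+C_N\E\err_t^2 .
\]
For $\eta>0$ and $p\ge2$ we have $\err_t^2\le\eta\err_t+\eta^{2-p}\err_t^p$. By
\eqref{general}, $\E\err_t^p\le C/t$ for a large fixed $p$. Taking
$\eta=N^{-\beta'}/C_N$, we obtain \eqref{step} with exponent $\beta'$. Thus
Lemma~\ref{iterate} gives
\begin{equation}\label{up}
\E\err_t\le C\big(\psi_d(t)+t^{-\varepsilon}\big)
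\quad\text{whenever } 0<\varepsilon\le\tfrac12,\ \varepsilon<\lambda .
\end{equation}

\emph{Lower bound for $\lambda\ge\varepsilon_d$.} If $\lambda>\varepsilon_d$, take
$\varepsilon=\varepsilon_d$ and apply Lemma~\ref{lower} with $p=1$. If
$\lambda=\varepsilon_d$, use \eqref{window} with $S=t^\vartheta$, $0<\vartheta<1$, and
\eqref{up} with $\vartheta\varepsilon_d<\varepsilon<\varepsilon_d$. Then
$\E\err_t\ge ct^{\vartheta(1-\varepsilon_d)-1}$ for large $t$, and we let
$\vartheta\to1$.

\emph{Lower bound for $\lambda<\varepsilon_d$.} Fix
$\varepsilon\in(\lambda,\varepsilon_d)$. Let $\zeta$ follow \eqref{mk} with
$\sigma\equiv\nu_a$ up to a time $t_0\ge1$, and \eqref{si} afterwards. This is a forced
solution of \eqref{si} with $[u]^2\le Ct_0$, by (P2). Until the last paragraph, constants
do not depend on $a$ or $t_0$. Put $t_n=2^nt_0$, $\xi_n=\Ec_{t_n}-\mu^*$ and
$\eta_n=\|\Ec_{t_{n+1}}-\Phi_{\log2}\Ec_{t_n}\|$.

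Lemma~\ref{iterate} gives $\E|\zeta_{t_n}|\le C\sqrt{t_0}$, so Lemma~\ref{track} gives
$\E[\eta_n\mathbf 1_{\{\|\xi_n\|\le1\}}]\le C\psi_d(t_n)$. By Markov's inequality and
Theorem~\ref{TM}(i), there is $T_a$ such that, for $t_0\ge T_a$, the following event has
probability at least $1/2$:
\[
\|\Ec_{t_0}-\Pi\nu_a\|\le a^2,\qquad
\eta_n\mathbf 1_{\{\|\xi_n\|\le1\}}\le a^22^{-n\varepsilon}\quad\text{for all }n\ge0 .
\]
On this event $\|\xi_0\|\le Ca$ and $\xi_0(\phi)=a\theta\phi(z_1)+O(a^2)$. View $\xi_n$
as an element of $\LL^*$, and let $\mathsf T$ be the adjoint of $2^{\Kc-I}$. As long as
$\|\xi_n\|\le1$, \eqref{lin} gives
\[
\|\xi_{n+1}-\mathsf T\xi_n\|\le C\|\xi_n\|^2+a^22^{-n\varepsilon}.
\]
Since $\|\mathsf T^n\|\le C2^{-3n\lambda/4}$, the numbers $y_n=2^{3n\lambda/4}\|\xi_n\|$
then satisfy $y_n\le Ca+C\sum_{k<n}2^{-3k\lambda/4}y_k^2$. For small $a$, induction gives
$y_n\le2Ca\le1$ for all $n$. Consequently,
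\[
|2^{n(1-\theta)}\xi_n(\phi)-\xi_0(\phi)|
\le Ca^2\sum_{k\ge0}2^{k\lambda}\big(2^{-3k\lambda/2}+2^{-k\varepsilon}\big)\le Ca^2 .
\]
Fixing $a$ small, we get $\|\xi_n\|\ge ca2^{-n\lambda}$ for all $n$.

By Lemma~\ref{entropy}(i), the unforced solution satisfies the same inequalities with a
probability bounded below uniformly in $t_0\in[T_a,2T_a]$. Every $t\ge T_a$ equals
$2^nt_0$ for such a $t_0$. Hence $\E\err_t\ge ct^{-\lambda}$.\qed

\section{Proof of Theorem \ref{TM}}\label{markov}
This section uses only Lemma~\ref{coupling} and (P1)--(P4). Write
$\Mc=\int_0^T(\delta_{\zeta_t}-\Lc(\zeta_t))\dd t$. Let $j_r$ be a standard radial
mollifier supported in the ball of radius $r$, on $\R^{2d}$ or $\R^2$ according to
context.

\subsection{The upper bound}
By Lemma~\ref{coupling} we may assume $\zeta_0=0$. Compare $\zeta$ on $[0,t]$ with the
stationary solution in the constant environment $\sigma_t$. The forcing at time $s$ is at
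most $\Li\ell(t-s)$, so
\[
\|\Lc(\zeta_t)-\Pi\sigma_t\|\le C(1+D)e^{-ct}+C\ell .
\]
It remains to estimate $\Mc$. If $\zeta'$ is an independent copy of $\zeta$, (P2) gives
$\E\|\Mc\|\le\int_0^T\E|\zeta_t-\zeta'_t|\dd t\le CT$. From now on $T\ge1$, and
constants may depend on $D$.

Let $w(z)=(1+|z|^2)^{(d+2)/2}$. If $\phi(0)=0$ and $|\phi|_1\le1$, then $\phi/w$ has
Lipschitz constant and $H^1(\R^{2d})$ norm at most $C$. Mollifying $\phi/w$ and using
(P2), we get, for $r\le1$,
\begin{equation}\label{smooth}
\E\|\Mc\|\le CrT+C\big(\E\|j_r*(w\Mc)\|_{H^{-1}}^2\big)^{1/2}.
\end{equation}
Let $\mathsf G$ be the Green function of $1-\Delta$, and put
$k(z,z')=w(z)w(z')(\mathsf G*j_r*j_r)(z-z')$. Then
\begin{equation}\label{cov}
\E\|j_r*(w\Mc)\|_{H^{-1}}^2
=2\iint_{0<s<t<T}\E\big[k(\zeta_s,\zeta_t)-k(\zeta_s,\zeta'_t)\big]\dd s\dd t .
\end{equation}
With $\varkappa=\max\{2d-2,1/2\}<2d$, we have
$0\le\mathsf G(z)\le C|z|^{-\varkappa}e^{-|z|/2}$. Hence
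\[
0\le k(z,z')\le Cw(z)^2\,(r+|z-z'|)^{-\varkappa}e^{-|z-z'|/4}.
\]

Suppose $t-s\ge2$. Since $\int k(z,z')\dd z'\le Cw(z)^2$, (P4) gives
$P^\sigma_{t-1,t}k(z,\cdot)\le Cw(z)^2$. By (P3) and (P1),
$|P^\sigma_{s,t}k(z,\cdot)|_1\le Cw(z)^2e^{-c(t-s)}$. By (P2), the integrand in
\eqref{cov} is then at most $Ce^{-c(t-s)}$.

Suppose $h=t-s<2$. Drop the negative term, and bound $|z-z'|$ below by the distance
between the velocities. By the velocity bound in (P4), the integrand is at most
\[
Ch^{-d/2}\int_{|v|\le\sqrt h}(r+|v|)^{-\varkappa}\dd v .
\]
Here the contribution of $|v|>\sqrt h$ is absorbed because the integrand decreases in
$|v|$. Integrate over $h\in(0,2)$ and exchange the integrals. The result is $O(1)$ for
$d=1$, $O(\log^2(e/r))$ for $d=2$, and $O(r^{4-2d})$ for $d\ge3$. So \eqref{cov} is at
most $T$ times these quantities. Taking $r=T^{-\varepsilon_d}$ in \eqref{smooth} gives
$\E\|\Mc\|\le CT\psi_d(T)$.\qed

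\subsection{The lower bound}
Now $\zeta$ is stationary with law $\mu^*$.

\emph{The case $d\ge3$.} Let $O$ be the $r$-neighbourhood of $\zeta([0,T])$, with
$r\le1$. Cut time into intervals of length $r^2$. Since
$\E\sup_{t\le r^2}|\zeta_t-\zeta_0|^{2d}\le Cr^{2d}$ and $\mu^*$ has bounded density,
$\E\mu^*(O)\le CTr^{2d-2}$. This is at most $1/2$ for $r=cT^{-\varepsilon_d}$. Testing
$\Mc$ with the distance to $\zeta([0,T])$ gives $\|\Mc\|\ge Tr(1-\mu^*(O))$, and the
claim follows.

\emph{A scalar estimate, and the case $d=1$.} Let $\phi\in C_c^\infty(\R^{2d})$ satisfy
$s^2:=\mu^*(|\nabla_v\phi|^2)\ge1$ and
$\|\phi\|_\infty+\|\nabla_v\phi\|_\infty\le T^{1/4}$. By It\^o's formula,
\[
\Mc(\Ac\phi)=\phi(\zeta_T)-\phi(\zeta_0)-\sqrt{2\gamma}\,N_T,\qquad
N_T=\int_0^T\nabla_v\phi(\zeta_t)\cdot\mathrm dB_t .
\]
We have $\E N_T^2=s^2T$. By (P1) and (P3),
$\operatorname{Var}\langle N\rangle_T\le CT\|\nabla_v\phi\|_\infty^4\le CT^2$. So the
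Burkholder--Davis--Gundy inequality gives $\E N_T^4\le Cs^4T^2$. By the Paley--Zygmund
inequality, for large $T$ and uniformly in $\phi$,
\begin{equation}\label{PZ}
\PP\big(|\Mc(\Ac\phi)|\ge cs\sqrt T\big)\ge c .
\end{equation}
For one fixed $\phi$ the function $\Ac\phi$ is Lipschitz, which settles $d=1$.

\emph{The case $d=2$.} For $0<a<b$, let
$h_{a,b}=\frac1{2\pi}\log|\cdot|*(j_a-j_b)$ on $\R^2$. This function is smooth and
radial, and $\Delta h_{a,b}=j_a-j_b$. By Newton's theorem it vanishes for $|x|\ge b$,
and $|\nabla h_{a,b}(x)|\ge1/(4\pi|x|)$ for $a\le|x|\le cb$. Also
$|\nabla^kh_{a,b}(x)|\le C_k(a+|x|)^{-k}$ for $k\ge1$. Set
\[
r=T^{-1/30},\qquad g_1=\partial_1h_{r^4,r^3},\qquad g_2=h_{r^3,r^2},\qquad
\phi(x,v)=g_1(x)g_2(v).
\]
With Lebesgue norms, the preceding bounds give
\begin{gather*}
\|g_1\|_1\le Cr^3,\qquad\|\nabla g_1\|_1\le C\log\tfrac1r,\qquad
\|\nabla^2g_1\|_1\le Cr^{-4},\\
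\|g_2\|_1\le Cr^4,\qquad\|\nabla g_2\|_1\le Cr^2,\qquad
\|\nabla^2g_2\|_1\le C\log\tfrac1r,\qquad\|\nabla^3g_2\|_1\le Cr^{-3}.
\end{gather*}
Consequently,
\begin{equation}\label{L1}
\|\nabla\phi\|_1+\|\nabla^2\phi\|_1+\|\nabla_v\Delta_v\phi\|_1\le C .
\end{equation}
For large $T$ we also have
$\|\phi\|_\infty+\|\nabla_v\phi\|_\infty\le Cr^{-7}\le T^{1/4}$ and
$\|\nabla_v\phi\|_2^2=\|g_1\|_2^2\|\nabla g_2\|_2^2\ge c\log^2T$.

Let $\phi_y=\phi(\cdot-y)$ for $y$ in the unit ball $\mathbb B$ of $\R^4$. By (P4),
\eqref{PZ} applies to every $\phi_y$ with $s\ge c\log T$. We claim the pathwise estimate
\begin{equation}\label{weaktype}
\operatorname{Leb}\{y\in\mathbb B:|\Mc(\Ac\phi_y)|\ge\Lambda\}\le C\|\Mc\|/\Lambda,
\qquad\Lambda>0 .
\end{equation}
Taking $\Lambda=c\sqrt T\log T$ and expectations then gives
$\E\|\Mc\|\ge c\sqrt T\log T$, as required.

To prove \eqref{weaktype}, let $\pi$ be an optimal transport plan between $T\Ec_T$ and
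$T\mu^*$, so that $\int|z-z'|\dd\pi=\|\Mc\|$. All $\phi_y$ are supported in one fixed
ball. By \eqref{L1}, the map
$z\mapsto(\mathbf b_{\mu^*}(z)\cdot\nabla\phi_y(z))_{y\in\mathbb B}$ is therefore
$C$-Lipschitz into $L^1(\mathbb B)$. Integrating against $\pi$ shows that the first-order
part of $\Mc(\Ac\phi_y)$ has $L^1(\mathbb B)$ norm at most $C\|\Mc\|$.

For the second-order part, define the vector measure
$J=\iint_0^1(z-z')\delta_{z'+a(z-z')}\dd a\dd\pi$. Its total variation is at most
$\|\Mc\|$, and
\[
\Mc(\Delta_v\phi_y)=\int\nabla\Delta_v\phi(z-y)\cdot J(\mathrm dz).
\]
By \eqref{L1}, the velocity components contribute a function of $L^1$ norm at most
$C\|\Mc\|$. The $i$th position component contributes
\[
\partial_{x_i}\partial_{x_1}\Delta_x^{-1}
\Big[\big((j_{r^4}-j_{r^3})\otimes(j_{r^3}-j_{r^2})\big)*J_i\Big](y).
\]
The function in brackets has $L^1$ norm at most $4\|\Mc\|$. The operator
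$\partial_{x_i}\partial_{x_1}\Delta_x^{-1}$ is of weak type $(1,1)$ on $\R^2$
\cite[Chapters II--III]{Stein}. Apply this for each value of the velocity variable and
integrate. This proves \eqref{weaktype}.\qed

\section{Verification of stability and an example}\label{examples}
In both parts of Proposition~\ref{P} we show that, for some $\beta_1\in(1/2,1]$,
\begin{equation}\label{force}
\sup|b_{\Phi_s\nu}-b_{\Phi_s\nu'}|\le Ce^{-\beta_1s}\|\nu-\nu'\|.
\end{equation}
By (P1) and \eqref{flow}, this implies
$\|\Phi_s\nu-\Phi_s\nu'\|\le C(1+s)e^{-\beta_1s}\|\nu-\nu'\|$. The flow then has a
unique equilibrium $\mu^*$, and $(S_\beta)$ holds for all $\beta<\beta_1$.

\subsection{Proof of Proposition \ref{P}(i)}\label{weak}
The hypotheses of \cite{CD} are as follows. The force is $\be(x)=-Kx+g(x)$, where $K$ is
symmetric with extreme eigenvalues $0<\kappa\le L_K$. The map $g$ satisfies
$L_g:=|g|_1<\gamma\sqrt{\kappa/2}$, and $\langle g(x)-g(x'),x-x'\rangle\le0$ for
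$|x-x'|\ge R$. Put $L=L_K+L_g$, $\alpha=2L\gamma^{-2}$ and
\begin{gather*}
\tau=\min\Big\{\frac18,\frac\kappa{2\gamma^2}-\frac{L_g^2}{\gamma^4}\Big\},\qquad
\epsilon_0=\frac12\min\Big\{1,\alpha,\frac{2\alpha\gamma}{3\sqrt{L_K}}\Big\},\qquad
\tilde R=\frac{8\cdot\mathbf 1_{\{R>0\}}+L_gR^2}{\tau\gamma^2},\\
r_l(x,v)^2=\gamma^{-2}\langle Kx,x\rangle+\tfrac12\gamma^{-2}|v|^2
+\tfrac12|(1-2\tau)x+\gamma^{-1}v|^2 .
\end{gather*}
Here $2\epsilon_0r_l\le r_s$, because
$r_l\le(\gamma^{-2}L_K+\frac{17}{32})^{1/2}|x|+|x+\gamma^{-1}v|$. Define $R_1$ by
\eqref{R1}.\footnote{Formula (3.5) of \cite{CD} is printed with $r_l\le\tilde R$. We read
it as $r_l^2\le\tilde R$, which is what the proof of Lemma 3.1 there uses and what appears
in \cite{Schuh}.} With $\Lambda=LR_1^2/4$ and $k=\kappa/L\le1$, the weak interaction
condition is
\[
\Li\le\mathbf C_0\min\Big\{\frac{\gamma\tau}{12}\sqrt{2\kappa}\min\{1,\alpha\},
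\frac L4\Big\},\qquad \mathbf C_0=\frac{e^{-\Lambda}}{1+(1-e^{-\Lambda})k}.
\]
Let $m=\tau\gamma\sqrt\kappa/2$. Since $\epsilon_0\ge\frac{\sqrt2}3\min\{1,\alpha\}$, the
condition implies
\begin{equation}\label{small}
\Li\le\mathbf C_0\min\{\epsilon_0m/2,\,L/4\}\le m/4 .
\end{equation}

For $F=x-x'$ and $\bar g=g(x)-g(x')$, expanding the quadratic form gives
\begin{align}
2\langle(F,G)&,(G,-KF+\bar g-\gamma G)\rangle_l+2\tau\gamma\,r_l(F,G)^2\notag\\
&=-\frac{|G|^2}\gamma-\frac{1-4\tau}\gamma\langle KF,F\rangle
+\tau\gamma(1-2\tau)^2|F|^2+\frac{1-2\tau}\gamma\langle F,\bar g\rangle
+\frac2{\gamma^2}\langle G,\bar g\rangle\notag\\
&\le\Big(-\frac\kappa{2\gamma}+\tau\gamma+\frac{L_g^2}{\gamma^3}\Big)|F|^2
+\frac{L_gR^2}\gamma\le\frac{L_gR^2}\gamma .\label{diss}
\end{align}
Moreover $n_l=1/\gamma$ and $|F|\le\bar r:=\gamma r_l/\sqrt\kappa$. So the interaction
adds at most $\Li r_l^2/\sqrt\kappa\le\tau\gamma r_l^2/8$ to the left side of
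Assumption~\ref{ass}(ii), and that assumption holds.

Couple solutions of \eqref{mk} in two deterministic environments $\sigma,\sigma'$, and put
$w_t=\Wc_1((\sigma_t)_X,(\sigma'_t)_X)$. The interaction forces differ by at most
$\Li(|F|+w_t)$. We claim that for some $\Theta>2\Li$, up to a martingale increment,
\begin{equation}\label{gain}
\dd\rho\le\big(-c\rho-\gamma^{-1}\Theta|F|+\gamma^{-1}\Li w_t+C\delta\big)\dd t .
\end{equation}

If $R=0$, use the synchronous coupling and $\rho=r_l$. By \eqref{diss},
$\gamma\dot\rho\le-(2m-\Li)\bar r+\Li w_t$, and \eqref{gain} follows from \eqref{small}.

If $R>0$, use the coupling of Lemma~\ref{coupling} with the present parameters. By
\eqref{diss} and the choice of $\tilde R$, the two cases of \eqref{Gamma} give
respectively
\[
\gamma\Gamma\le-(L-\Li)|F|-(8q-2L)|H|+\Li w_t+8q\delta,\qquad
\gamma\Gamma\le-\epsilon_0(m-\Li)\bar r+\Li w_t .
\]
Thus \eqref{gain} holds for $q$ slightly above $L/4$, provided that
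\begin{equation}\label{margin}
e^{-\Lambda}\min\{L-\Li,\ \epsilon_0(m-\Li)\}>2\Li .
\end{equation}
The first entry satisfies $e^{-\Lambda}(L-\Li)\ge\frac34\mathbf C_0L>2\Li$. For the
second, note that $r_s=r_l$ at points $(0,v)$. Hence $R_1^2\ge\tilde R\ge16/\kappa$, and
$e^{-\Lambda}\le1/\Lambda\le k/4$. It follows that $\Li\le km/16$ and
$e^{-\Lambda}\ge(1+3k/4)\mathbf C_0$. Therefore
\[
e^{-\Lambda}\epsilon_0(m-\Li)\ge
\Big(1+\frac{3k}4\Big)\Big(1-\frac k{16}\Big)\mathbf C_0\epsilon_0m
>\mathbf C_0\epsilon_0m\ge2\Li ,
\]
which proves \eqref{margin}.

Apply \eqref{gain} to the stationary solutions in constant environments $\nu,\nu'$.
Averaging over time and letting $\delta\to0$, we get
\[
\Wc_1\big((\Pi\nu)_X,(\Pi\nu')_X\big)\le\frac\Li\Theta\,\Wc_1(\nu_X,\nu'_X).
\]
Gronwall's inequality in \eqref{flow} gives \eqref{force} with
$\beta_1=1-\Li/\Theta>1/2$. Finally, apply \eqref{gain} to a solution of \eqref{mf} and
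the stationary solution with law $\mu^*$. Then $w_t\le\E|F_t|$, so
$\E\rho_t\le e^{-ct}\E\rho_0+C\delta$. The laws therefore converge exponentially
fast.\qed

\subsection{Proof of Proposition \ref{P}(ii)}
The stabilizing effect of positive semidefinite kernels is known on compact manifolds
\cite{BR3}. Write $\Psi^{\mathtt I}(x,y)=\langle\iota(x),\iota(y)\rangle$ in the
reproducing kernel Hilbert space. Since $\nabla_x\Psi^{\mathtt I}$ is $\Li$-Lipschitz,
\[
|\iota(x)-\iota(y)|^2=\Psi^{\mathtt I}(x,x)-\Psi^{\mathtt I}(y,x)
-\Psi^{\mathtt I}(x,y)+\Psi^{\mathtt I}(y,y)\le\Li|x-y|^2 .
\]
For $h_\nu=\int\iota\dd\nu_X$, it follows that
$\sup|b_\nu-b_{\nu'}|\le\sqrt{\Li}\,|h_\nu-h_{\nu'}|\le\Li\|\nu-\nu'\|$. The measure
$\Pi\nu$ is the Gibbs measure with density proportional to
$\exp(-\Psi^{\mathtt E}(x)-\langle\iota(x),h_\nu\rangle-|v|^2/2)$. Hence
\[
\langle h_\nu-h_{\nu'},h_{\Pi\nu}-h_{\Pi\nu'}\rangle
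=-\int\log\frac{\mathrm d\Pi\nu}{\mathrm d\Pi\nu'}\dd(\Pi\nu-\Pi\nu')\le0 .
\]
Differentiating $|h_{\Phi_s\nu}-h_{\Phi_s\nu'}|^2$ now shows that
$|h_{\Phi_s\nu}-h_{\Phi_s\nu'}|\le e^{-s}|h_\nu-h_{\nu'}|$. This gives \eqref{force} with
$\beta_1=1$.\qed

\subsection{The linear example}
The model simulated in \cite{CD} has $d=1$, $\gamma=3$, $\be(x)=-2x$ and $\bi(x,y)=ky$
with $k\ge0$. The theory there requires $k\le\sqrt2/24$. Let $\bar x(\nu)$ be the mean of
$\nu_X$. Then $\Pi\nu=\mathcal N(k\bar x(\nu)/2,1/2)\otimes\mathcal N(0,1)$, and we take
$\mu^*=\mathcal N(0,1/2)\otimes\mathcal N(0,1)$. From \eqref{flow},
\[
\bar x(\Phi_s\nu)=e^{-(1-k/2)s}\,\bar x(\nu),\qquad
\|\Phi_s\nu-\mu^*\|\le e^{-(1-k/2)s}\|\nu-\mu^*\| .
\]
So $(S_\beta)$ holds exactly for $\beta\le1-k/2$. The range of $\Kc$ consists of multiples
of the function $x$, and $\Kc x=kx/2$ by \eqref{lin}. Thus $\lambda=1-k/2$.

By Theorem~\ref{T2}, the self-interacting dynamics has optimal order if and only if $k<1$.
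By Theorem~\ref{T3}, for every $k<2$ and every deterministic initial value,
\[
\E[\Wc_1(\Ec_t(Z,W),\mu^*)]=t^{-\min\{1/2,\,1-k/2\}+o(1)} .
\]
This is consistent with the simulations in \cite{CD}, which show convergence for
$k\le1.6$ and none at $k=2$.

\end{document}
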